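# From Complete to Dense Random Networks of Conformists, Nonconformists, and Imitators: Fluctuations Need Not Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population of conformists, nonconformists, and imitators of the highest earner, fluctuations in the proportions of two strategies are known to vanish as the population grows. The case of structured populations was left open. We show that the conclusion fails on the Erdős–Rényi graph $G(N,p)$ for every fixed $p\in(0,1)$. For each such $p$ and each small $h>0$, we construct a population whose proportion of $\mathtt A$-players concentrates at one value on the complete graph but swings forever between $h$ and $p-h$ on $G(N,p)$. Every invariant measure gives both extremes a probability bounded below independently of $N$. The swings are driven by a highest earner whose earnings grow because she is imitated. For $p$ above an explicit bound, we also determine which nondegenerate stable mixed clean-cut equilibria of the well-mixed model survive on $G(N,p)$. They are exactly those at which the highest utility of each strategy is nonincreasing in that strategy's own share. If no imitator has either of the two highest-earning payoff matrices, this criterion holds for all but countably many $p$.

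## 1. Introduction

Someone who repeatedly chooses between two options may follow the crowd, avoid the crowd, or copy whoever is doing best. These behaviors define *conformists*, *nonconformists*, and *imitators*. Networks made up only of conformists, or only of nonconformists, reach an equilibrium [14]. A finite population containing all three kinds may fluctuate forever [12].

Aghaeeyan and Ramazi asked whether such fluctuations remain visible in a large population. Using stochastic approximation [15], they showed that the invariant measures concentrate on equilibria for best responders [1], for imitators [3], and for mixtures of the three kinds [2]. These results concern well-mixed populations. In [2, Remark 4], it is suggested that similar steps apply to structured populations, and the problem is left open.

Dense random graphs appear to be the most favorable case. When switching rates are Lipschitz functions of neighborhood averages, the well-mixed mean dynamics remain accurate on Erdős–Rényi graphs and, more generally, on good expanders [11, 16]. There are analogous results for diffusions [7]. Moreover, in every configuration on $G(N,p)$, all but boundedly many agents see the true strategy proportions to within any prescribed error.

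Imitating the best neighbor [13], however, involves a maximum, so a few exceptional agents may matter. Simulations have found leaders and large avalanches under this rule when agents can rewire their links, the leaders being agents of unusually high degree [8, 17]. A leadership hierarchy has also been observed numerically in a minority game on random graphs [4]. These studies do not decide what happens in the large-population limit on a fixed graph whose degrees are all asymptotically equal.

We make three contributions.

1. We prove that vanishing fluctuations do not extend to $G(N,p)$ for any fixed $p\in(0,1)$. For a population depending on $p$, the amplitude is arbitrarily close to $p$ (Theorem 1). Deleting one percent of the links at random can therefore turn fluctuations of order $1/N$ into perpetual swings involving 98 percent of the population.
2. We give a slope criterion for the survival of the nondegenerate stable mixed clean-cut equilibria of [2] (Theorem 2). It is sufficient for every $p$. It is necessary when $p$ exceeds an explicit bound, and also for all but countably many $p$ when the highest-earning types contain no imitators.
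3. We derive the failures in both theorems from an estimate showing that a leader can emerge in bounded time, without any initial advantage (Proposition 1).

Our treatment of ranked quantities borrows the idea of collision local times from rank-based diffusions [5], and uses discrete versions of Tanaka's convexity argument. The estimates needed are proved here.

**Notations.** We write $q=1-p$ and $u_+=\max\{u,0\}$. All parameters are fixed before $N\to\infty$. Terms $o(1)$ are uniform over agents and states, and *with high probability* means with probability $1-o(1)$.

## 2. Problem Formulation

There are $N$ agents, each playing $\mathtt A$ or $\mathtt B$, and finitely many *types*. Type $i$ has a $2\times2$ payoff matrix or, equivalently, two affine utilities $u_i^{\mathtt A}(y)$ and $u_i^{\mathtt B}(y)$, where $y$ is the proportion of $\mathtt A$-players among the opponents. The two lines cross at a single point of $(0,1)$, the *threshold* of the type.

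A proportion $\rho_i>0$ of the agents are best responders of type $i$, and a proportion $\zeta_i\ge0$ are imitators of type $i$. We call these sets of agents *classes* and put $\zeta=\sum_i\zeta_i$. A best responder is a conformist if $u_i^{\mathtt A}-u_i^{\mathtt B}$ is increasing and a nonconformist otherwise. A *population* is a list of utilities and rational proportions, and $N$ runs over the compatible sizes.

After the classes are assigned, each pair of agents is linked independently with probability $p$. The graph then stays fixed. Let $\mathcal N_v$ consist of agent $v$ and her neighbors. Let $x$ and $y_v$ be the proportions of $\mathtt A$-players in the whole population and in $\mathcal N_v$, and put
$$z_v=y_v-x .$$
An agent $v$ of type $i$ who plays $\mathtt s$ earns $u_i^{\mathtt s}(y_v)$.

Each agent revises at the rings of an independent Poisson clock of rate one and adopts her *preferred strategy*.

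- A best responder $v$ of type $i$ prefers $\mathtt A$ if and only if $u_i^{\mathtt A}(y_v)\ge u_i^{\mathtt B}(y_v)$.
- An imitator $v$ prefers $\mathtt A$ if and only if some highest earner in $\mathcal N_v$ plays $\mathtt A$.

The successive active agents are independent and uniform. For $p=1$, this is the model of [2] in continuous time, with the same invariant measures.

**Example 1.** Let $c,\kappa,\rho$ be small positive numbers. A mass of low-earning imitators watches two small high-earning groups, $\alpha$ and $\beta$.

| Type | $u^{\mathtt A}(y)$ | $u^{\mathtt B}(y)$ | Best responders | Imitators |
|---|---|---|---|---|
| $\alpha$ | $y$ | $y+\frac\kappa2(y-2c)$ | $\rho$, nonconformists with threshold $2c$ | $0$ |
| $\beta$ | $u_\beta^{\mathtt B}(y)+y-1+\frac\rho2$ | $y+\kappa(y-c)$ | $\rho$, conformists with threshold $1-\frac\rho2$ | $0$ |
| $\nu$ | $y-4$ | $-3-y$ | $\rho$, conformists with threshold $\frac12$ | $1-3\rho$ |

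On the complete graph, the imitators move toward $\mathtt A$ just below $x=c$ and toward $\mathtt B$ just above it, and this holds $x$ near $c$. Does the same happen when a few links are missing?

## 3. Background

We use two properties of the graph.

**Lemma 1.** With high probability, $G(N,p)$ has the following properties.

**(G1)** Take any class $\mathcal I$ and any $m\le\log\log N$ distinct agents. The number of members of $\mathcal I$ that lie in $l$ prescribed neighborhoods of these agents, and in none of the other $m-l$, is within $N^{2/3}$ of $p^lq^{m-l}|\mathcal I|$.

**(G2)** In every state, $\sum_vz_v^2\le2/p^2$.

From now on the graph is any graph with these properties, and probabilities refer to the clocks. By (G2), at most $2/(p\varepsilon)^2$ agents have $|z_v|>\varepsilon$. Also, in any set of at least $\sqrt N$ agents, at least half have $z_v=o(1)$. We call these its *typical* members.

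We sometimes *freeze* a state-dependent set of at most $n_F$ agents, with $n_F$ independent of $N$, by ignoring their clocks. A *switcher* is an unfrozen agent who is not playing her preferred strategy. The *drift* of a function $f$ of the state is
$$\mathcal Lf=\sum_{u\text{ switcher}}(f'-f),$$
where a prime denotes the value after $u$ switches.

**Lemma 2.** Let $f$ range over $x$, all $y_v$, all $z_v$, and the proportions of $\mathtt A$-players in the nonempty classes. Statements (i) and (ii) hold with or without freezing.

(i) For fixed $T$, with high probability, for all $f$ and all $0\le s\le t\le T$,
$$f(t)=e^{s-t}f(s)+\int_s^te^{t'-t}(\mathcal Lf+f)(t')\,dt'+o(1).$$
In particular, $x$ and $y_v$ change by at most $t-s+o(1)$ on $[s,t]$.

(ii) For every $\delta>0$ there is $\lambda>0$ such that the following holds with high probability up to time $e^{\lambda N}$. No function $\pm f$ crosses an interval of length $\delta$ upward while its drift inside that interval is at most $-\delta$.

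(iii) Any event determined by time $T$ is at least $e^{-n_FT}$ times as likely without freezing as with it.

## 4. The link to the mean dynamics

Rank all agents by decreasing earnings. Break ties by placing $\mathtt A$-players first, and then by label. An imitator prefers the strategy of the first member of her neighborhood in this ranking.

**Definition 1.** The agent of rank $l$ has *weight* $pq^{l-1}$. Let $\varphi$ be the total weight of the $\mathtt A$-players. The *pull* of agent $v$ is
$$g_v=\begin{cases}\ \ \zeta\cdot(\text{weight of the }\mathtt B\text{-players ranked after }v),&v\text{ plays }\mathtt A,\\ -\zeta\cdot(\text{weight of the }\mathtt A\text{-players ranked after }v),&v\text{ plays }\mathtt B.\end{cases}$$

An agent of rank $l$ has $|g_v|\le\zeta q^l$. Among the players of either strategy, $|g_v|$ is nonincreasing along the ranking.

Let $\bar\xi$ and $\xi_v$ be the proportions of the population and of $\mathcal N_v$ formed by best responders who prefer $\mathtt A$.

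**Lemma 3.** In every state, with or without freezing,
$$\mathcal Lx=\bar\xi+\zeta\varphi-x+o(1),\qquad \mathcal Ly_v=\xi_v+\zeta\varphi+g_v-y_v+o(1).\tag{1}$$
Consequently,
$$\mathcal Lz_v=g_v-z_v+(\xi_v-\bar\xi)+o(1).\tag{2}$$

The pull has no counterpart in the mean dynamics of [2]. It lets a highly ranked agent move her own neighborhood toward her own strategy at a speed that does not vanish with $N$.

## 5. Main results

**Theorem 1.** Let $p\in(0,1)$ and $0<h<\min\{p,q\}/2$, and put $c=h/4$. There are $\kappa,\rho,\pi>0$, independent of $N$, for which the population of Example 1 has the following properties.

(a) On the complete graph, every invariant probability measure $\mu$ satisfies $\mathbb E_\mu|x-c|=O(1/N)$.

(b) With high probability, $G(N,p)$ is such that every invariant probability measure $\mu$ satisfies
$$\mu(x\le h)\ge\pi\qquad\text{and}\qquad\mu(x\ge p-h)\ge\pi .$$

(c) On the same graphs and from every initial state, $x$ almost surely crosses $[h,p-h]$ infinitely often. From the all-$\mathtt B$ state or any recurrent state, the first $m$ crossings take expected time at most $m/\pi$.

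We next turn to general populations. Following [2], put $u^{\mathtt A}=\max_iu_i^{\mathtt A}$ and $u^{\mathtt B}=\max_iu_i^{\mathtt B}$.

**Definition 2.** A point $c\in(0,1)$ is a *nondegenerate stable mixed clean-cut equilibrium* if the following hold.

- The point $c$ is not a threshold, and $u^{\mathtt A}(c)=u^{\mathtt B}(c)$.
- The maxima $u^{\mathtt A}(c)$ and $u^{\mathtt B}(c)$ are attained by unique types $\alpha$ and $\beta$, respectively. The slopes $a$ of $u_\alpha^{\mathtt A}$ and $b$ of $u_\beta^{\mathtt B}$ satisfy $a<b$.
- We have $\zeta>0$ and $c=\xi+\zeta\sigma$ for some $\sigma\in(0,1)$, where $\xi$ is the population proportion of best responders who prefer $\mathtt A$ at $c$.

A *start at $c$* is a sequence of initial states in which every best responder plays the strategy she prefers at $c$, and $\max_v|y_v-c|\to0$.

Such a start is obtained, for instance, by letting the imitators play $\mathtt A$ independently with probability $\sigma$. In the well-mixed model, $a<b$ makes $c$ attracting.

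**Theorem 2.** Let $p\in(0,1)$, and consider a start at an equilibrium $c$ as in Definition 2.

(a) Suppose that $a\le0\le b$. For every $\eta>0$ there is $\lambda>0$ such that, with high probability, $x$ and all $y_v$ stay within $\eta$ of $c$ until time $e^{\lambda N}$.

(b) Suppose that $a>0$ or $b<0$, and that one of the following holds:

- **(H1)** $p>\max\{\sigma,1-\sigma\}$;
- **(H2)** $a>0$, $\zeta_\beta=0$, and $1-\sigma$ is not an integer power of $q$;
- **(H3)** $b<0$, $\zeta_\alpha=0$, and $\sigma$ is not an integer power of $q$.

Then for every $h>0$ there is $\eta>0$ such that
$$\liminf_{N\to\infty}\mathbb P\Big[\sup_{t\le h}|x(t)-c|>\eta\Big]\ge1-h .$$

In words, when $\max\{\sigma,1-\sigma\}<p<1$, the stability condition $a<b$ must be replaced by $a\le0\le b$, however close $p$ is to one. An equilibrium that meets the stronger condition lasts exponentially long. Otherwise the population leaves it in bounded time.

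## 6. Supporting Results

The difficulty in Theorems 1 and 2(b) is that many agents could remain almost tied for first place. All imitators would then alternate between the strategies together, as on the complete graph, and nobody would have an appreciable pull. This section rules out that possibility.

Suppose that two distinct types have
$$u_\alpha^{\mathtt A}(y)=y,\qquad u_\beta^{\mathtt B}(y)=y+\kappa(y-c),\qquad\kappa>0.\tag{3}$$
Fix a set $\mathcal H$ of $k\ge0$ agents, which will hold the leaders already found. Fix an integer $K\ge1$ and numbers $\xi\in[0,1-\zeta]$, $\eta>0$, and $0<\varepsilon\le\theta\le\delta$ such that
$$\xi+\zeta(1-q^k+q^{k+K})\le c-2\delta,\qquad c+\eta\le\xi+\zeta-2\delta.\tag{4}$$
Let $\mathcal A$ be the set of $\mathtt A$-players of type $\alpha$ outside $\mathcal H$, and let $\mathcal B$ be the set of $\mathtt B$-players of type $\beta$.

**Definition 3.** A state is *regular* if:

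- **(R1)** $c-\min\{\eta,\delta\}\le x\le c+\eta$;
- **(R2)** $\bar\xi$ and all $\xi_v$ are within $\varepsilon$ of $\xi$;
- **(R3)** all members of $\mathcal H$ play $\mathtt A$, both $\mathcal A$ and $\mathcal B$ have at least $\sqrt N$ members, and every agent outside $\mathcal H\cup\mathcal A\cup\mathcal B$ has rank greater than $\log N$;
- **(R4)** $z_v\le\theta$ for frozen members of $\mathcal A$, and $z_v\le\varepsilon$ for all other agents outside $\mathcal H$;
- **(R5)** $K=1$, or no agent of type $\beta$ is a switcher.

Fix $T>0$. Let $\tau$ be the first time at which the state is not regular, or $T$ if that is earlier. Write
$$\langle f\rangle=\mathbb E\int_0^\tau f\,dt,$$
identifying events with their indicators. In this section and its proofs, $C$ and $O(\cdot)$ denote constants that depend only on $p,\delta,\kappa,k,K,T$. In Lemmas 4–6, $\varepsilon$ is sufficiently small in terms of these parameters. The size $N$ is always sufficiently large.

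List $\mathcal A$ in rank order as $j_1,j_2,\dots$, with earnings $m_i=y_{j_i}$. List $\mathcal B$ as $v_1,v_2,\dots$, with earnings $V_i$. Let $r$ be the number of members of $\mathcal B$ ranked before $j_1$. Let $n$ be the least positive integer with $p^n+q^n\le\delta p/12$, and put
$$W=\frac1{N\sqrt\varepsilon}.$$

The first lemma says that overtaking contributes little to the motion of the top earnings in $\mathcal A$. In it, the labels $j_i$ refer to the state before the switch.

**Lemma 4.** Let $\mathcal E=\sum_{u\text{ switcher}}\sum_{i\le n}|m_i'-y_{j_i}'|$. Then $\langle\mathcal E\rangle\le C\varepsilon$.

It follows that the best members of $\mathcal A$ are rarely bunched together.

**Lemma 5.** $\langle m_1-m_n\le W\rangle\le C\sqrt\varepsilon$.

Imitation lowers the earnings of the best members of $\mathcal B$, so they rarely leave a gap around $j_1$.

**Lemma 6.** $\langle\,1\le r<K\text{ and }V_r-V_{r+1}\ge W\,\rangle\le C\sqrt\varepsilon$.

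Thus, whenever $j_1$ competes closely with $\mathcal B$, a $\mathtt B$-player usually follows shortly after her in the ranking, and her pull is large. This limits how long the state can remain regular.

**Proposition 1.** Assume (3) and (4). There is $C_0\ge1$, depending only on $p$ and $\delta$, such that from every initial state, with or without freezing,
$$\mathbb E\tau\le C_0\Big[\eta+(T+1)\,\theta\Big(q^{-k-K}+\frac{1+\kappa}{K\kappa}\Big)\Big]+C\sqrt\varepsilon.\tag{5}$$

The factor $1/K$ allows $\theta$ to be a large multiple of $\kappa$. A member of $\mathcal A$ with such an advantage outearns $\mathcal B$ whatever the value of $x$. This is the source of the large amplitude in Theorem 1.

**Revisiting Example 1.** The maximum utilities cross only at $c$ and $1-\rho/2$, and at the second point both maxima belong to type $\beta$. For small $\rho$, no sum of class proportions is a threshold or a crossing point. No $\mathtt A$-line coincides with a $\mathtt B$-line. The example therefore satisfies Assumptions 1–3 of [2]. The point $c$ satisfies Definition 2 with $a=1$ and $b=1+\kappa$.

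The proof of Theorem 1 is organized around the following cycle. A nonconformist becomes the highest earner, and her neighbors adopt $\mathtt A$, which takes $x$ close to $p$. She then finds $\mathtt A$ too common and abandons it, and $x$ collapses.

## 7. Concluding Remarks

Large perpetual fluctuations are compatible with affine utilities, equal revision rates, and a fixed network that is almost complete. Under highest-earner imitation, it is not enough for almost every agent to see a representative sample of the population.

The population in Theorem 1 depends on $p$ and $h$, and the constant $\pi$ obtained from the proof is very small. Theorem 2 leaves necessity open when none of (H1)–(H3) holds. Equilibria located at thresholds and graphs with $p\to0$ are not treated.

## Appendix

### Proof of Lemma 1

Apart from the $m$ chosen agents, the members of $\mathcal I$ have the prescribed pattern independently. By Hoeffding's inequality [10], a given count in (G1) fails with probability at most $2e^{-N^{1/3}}$. There are $e^{O(\log N\log\log N)}$ counts, so (G1) follows. In particular, $|\mathcal N_v|=(p+o(1))N$ for all $v$.

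Let $\mathbf M$ be the adjacency matrix with ones on the diagonal, and let $\mathbf J$ be the all-ones matrix. By [9], the centered adjacency matrix has norm at most $(2\sqrt{pq}+o(1))\sqrt N$ with high probability. Hence $\|\mathbf M-p\mathbf J\|\le2\sqrt N$. If $\mathbf s$ is the indicator vector of the $\mathtt A$-players, then
$$|\mathcal N_v|\,z_v=\big((\mathbf M-p\mathbf J)(\mathbf s-x\mathbf 1)\big)_v .$$
Since $\|\mathbf s-x\mathbf 1\|^2\le N/4$, (G2) follows. ∎

### Proof of Lemma 2

Each $f$ has jumps of size $O(1/N)$ at total rate at most $N$. By the exponential martingale inequality (see [6]), the martingale $f(t)-\int_0^t\mathcal Lf$ oscillates by more than $d\le1$ on a given unit time interval with probability at most $2e^{-c_1d^2N}$. Here $c_1>0$ depends only on $p$ and the class proportions.

Taking $d=N^{-1/3}$, a union bound and variation of constants give (i). For its last assertion, note that $\mathcal Lf+f\in[0,1]$ when $f$ is $x$ or $y_v$.

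Taking $d=\min\{\delta,1\}/4$ shows that, with high probability, all the martingales oscillate by at most $\delta/2$ on every unit interval before $e^{\lambda N}$. During a crossing of duration $t$ as in (ii), the function would gain at most $\lceil t\rceil\delta/2-\delta t+o(1)<\delta$, which is impossible.

For (iii), consider the paths that the chain with freezing can follow. On these paths, the original law has density $\exp(-\int_0^TF(t)\,dt)$ with respect to the law with freezing. Here $F(t)\le n_F$ counts the frozen agents who are not playing their preferred strategy. ∎

### Proof of Lemma 3

Without freezing, $\mathcal Lx+x$ is the proportion of agents who prefer $\mathtt A$, and $\mathcal Ly_v+y_v$ is the same proportion in $\mathcal N_v$. Freezing changes these by $O(1/N)$.

Put $m=\lfloor\log\log N\rfloor-1$. By (G1), for $l\le m$ the fraction of imitators who would copy the agent of rank $l$ is $pq^{l-1}+O(N^{-1/3})$. The remaining fraction is $o(1)$. This proves the formula for $x$.

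If $v$ has rank greater than $m$, the same fractions hold inside $\mathcal N_v$, and $g_v=o(1)$. If $v$ has rank $l_0\le m$, the fractions inside $\mathcal N_v$ are unchanged for $l<l_0$, and all remaining imitators in $\mathcal N_v$ would copy $v$. The weight of the agents ranked after $v$ is thus transferred to the strategy of $v$, which adds $g_v$. ∎

### Proof of Lemma 4

In a regular state, (2) gives $\mathcal Lz_v=g_v-z_v+O(\varepsilon)$. Comparison with typical members gives $z_{j_i}\ge-o(1)$ and $z_{v_i}\ge-o(1)$ for each fixed $i$. We use these facts here and in the next three proofs. We may assume that the initial state is regular.

For $i\le n$ and a switcher $u$, put
$$Z_i=\sum_{l\le i}(m_l-x),\qquad e_i(u)=\sum_{l\le i}(m_l'-y_{j_l}').$$
If $u\notin\{j_1,\dots,j_i\}$, these $i$ agents remain in $\mathcal A$, so $e_i(u)\ge0$. Otherwise $u$ is an unfrozen member of $\mathcal A$, so $z_u\le\varepsilon$. Replacing her by a typical member gives $e_i(u)\ge-2\varepsilon$. Hence
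$$\sum_u|e_i(u)|\le\sum_ue_i(u)+4i\varepsilon .\tag{A.1}$$
Dynkin's formula gives
$$\mathbb E[e^\tau Z_i(\tau)]=Z_i(0)+\Big\langle e^t\sum_{l\le i}g_{j_l}\Big\rangle+\Big\langle e^t\sum_ue_i(u)\Big\rangle+O(\varepsilon).\tag{A.2}$$

Let $\mathcal U$ be the set of the first $i$ members of $\mathcal A$ at time $\tau$. By (R4),
$$\sum_{v\in\mathcal U}z_v(0)\le Z_i(0)+2i\varepsilon .$$
The pulls in $\mathcal A$ are nonnegative and nonincreasing along the ranking. By (R3), agents outside $\mathcal H\cup\mathcal A$ have $g_v\le o(1)$. Therefore, at every time before $\tau$,
$$\sum_{v\in\mathcal U}g_v\le\sum_{l\le i}g_{j_l}+o(1).$$
Lemma 2(i) holds for all agents simultaneously, so it applies to the members of $\mathcal U$. It yields
$$\mathbb E[e^\tau Z_i(\tau)]\le Z_i(0)+\Big\langle e^t\sum_{l\le i}g_{j_l}\Big\rangle+C\varepsilon .$$
Comparing this with (A.2) and using (A.1), we get $\langle\sum_u|e_i(u)|\rangle\le C\varepsilon$. The lemma follows because $m_i'-y_{j_i}'=e_i(u)-e_{i-1}(u)$, with $e_0=0$. ∎

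### Proof of Lemma 5

We first show that every regular state has many switchers. If $r=0$, no $\mathtt B$-player precedes $j_1$, so (1) and (4) give
$$\mathcal Ly_{j_1}\ge\xi+\zeta-(c+\eta+\theta)-2\varepsilon\ge\delta/2 .\tag{A.3}$$
If $r\ge1$, only members of $\mathcal H$ precede $v_1$, so
$$\mathcal Ly_{v_1}\le\xi+\zeta(1-q^k)-(c-\delta)+2\varepsilon\le-\delta/2 .$$
In either case there are at least $\delta pN/3$ switchers.

By (G1), at most $(\delta p/12+o(1))N$ agents lie in all or in none of $\mathcal N_{j_1},\dots,\mathcal N_{j_n}$. Let $N_i$ count the switchers lying in exactly one of $\mathcal N_{j_1}$ and $\mathcal N_{j_i}$. Then
$$\sum_{i=2}^nN_i\ge\delta pN/5.\tag{A.4}$$

Let $\chi$ vanish on $(-\infty,-W]$. Let its derivative rise linearly from $0$ at $-W$ to $1$ at $2W$, fall linearly to $0$ at $2W+N^{-1/2}$, and vanish afterwards. Then $\chi$ is $1$-Lipschitz, $0\le\chi\le o(1)$, and $\chi''\ge-\sqrt N$.

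Fix $2\le i\le n$ and put $\Lambda=m_1-m_i$. Let $\Delta_u$ be the change in $y_{j_1}-y_{j_i}$ when $u$ switches. We have $|\Delta_u|\le2/(pN)\le W$, and $|\Delta_u|\ge1/N$ for the $N_i$ switchers counted above. Taylor's formula gives
$$\mathcal L\chi(\Lambda)\ge\chi'(\Lambda)\sum_u\Delta_u+\mathbf 1_{\{\Lambda\le W\}}\frac{N_i}{6WN^2}-\mathcal E-o(1).$$
Since $g_{j_1}\ge g_{j_i}$, we have $\sum_u\Delta_u\ge-\Lambda-C\varepsilon$. Also $\Lambda\chi'(\Lambda)=o(1)$. Dynkin's formula and Lemma 4 therefore give
$$\big\langle\mathbf 1_{\{\Lambda\le W\}}N_i/N\big\rangle\le CWN\varepsilon=C\sqrt\varepsilon .$$
Summing over $i$ and using (A.4) proves the lemma. ∎

### Proof of Lemma 6

Let $\psi$ vanish on $(-\infty,W/2]$. Let its derivative rise linearly to $1$ at $W$ and equal $1$ afterwards. Then $t-W\le\psi(t)\le t_+$ and $0\le\psi''\le2/W$. Any function $f$ with jumps $O(1/N)$ satisfies
$$\mathcal L\psi(f)\le\psi'(f)\,\mathcal Lf+C\sqrt\varepsilon.\tag{A.5}$$

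There is nothing to prove if $K=1$. Otherwise, by (R5), no switch changes $\mathcal B$. Fix $1\le i<K$ and put $\Gamma=V_i-V_{i+1}$. After any switch,
$$\psi(\Gamma')\le\psi\big((1+\kappa)(y_{v_i}'-y_{v_{i+1}}')\big).$$
Indeed, if $\Gamma\le W/4$, the left side is zero. If $\Gamma>W/4$, the set of the first $i$ members of $\mathcal B$ does not change. In that case $\Gamma'$ is the lowest earning in this set minus the highest earning in the rest of $\mathcal B$, and the inequality again holds.

The difference $g_{v_{i+1}}-g_{v_i}$ is $\zeta$ times the weight of the $\mathtt A$-players between $v_i$ and $v_{i+1}$, so it is nonnegative. If $r=i$, then $j_1$ lies between them and has rank at most $k+K$. Since $\zeta\ge\delta$ by (4), the difference is then at least
$$\gamma:=\delta pq^{k+K+n}.$$
By (1) and (A.5),
$$\mathcal L\psi(\Gamma)\le-\gamma\,\mathbf 1_{\{r=i,\ \Gamma\ge W\}}+C\sqrt\varepsilon .$$
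Initially $\psi(\Gamma)\le C\varepsilon$, and $\psi\ge0$ always. Dynkin's formula, summed over $i$, gives the claim. ∎

### Proof of Proposition 1

Since $\tau\le T$, we may assume that $\varepsilon$ is small by enlarging $C$. Write $g=g_{j_1}$, and keep $\psi$ and $\gamma$ from the preceding proof. Call a regular state *upper* if $m_1-V_1\ge W$, *lower* if $r\ge K$, and *middle* otherwise. We bound the time spent in each kind.

*Step 1: the total pull.* On $[0,\tau]$, the quantity $m_1-x$ lies between $-o(1)$ and $\theta+o(1)$. Before $\tau$, its drift is at least $g-\theta-C\varepsilon-\mathcal E$. Hence
$$\langle g\rangle\le(T+1)\theta+C\varepsilon.\tag{A.6}$$

*Step 2: middle states.* The first member of $\mathcal B$ after $j_1$ is $v_{r+1}$. If she precedes $j_n$, her rank is at most $k+K+n$, so $g\ge\gamma$.

Otherwise $V_{r+1}\le m_n$. Then either $m_1-m_n\le W$ or $V_{r+1}<m_1-W$. In the latter case $r\ge1$, because the state is not upper, and so $V_r-V_{r+1}>W$. Lemmas 5 and 6 give
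$$\langle\text{middle}\rangle\le\langle g\rangle/\gamma+C\sqrt\varepsilon.\tag{A.7}$$

*Step 3: lower states.* Put
$$D=m_1-x-\kappa(x-c),\qquad\Phi=\frac1K\sum_{i\le K}\psi(m_1-V_i)-D .$$
On $[0,\tau]$ we have $m_1-V_i=D+O(\varepsilon)$ for $i\le K$, so $\Phi=(-D)_++O(\varepsilon)$. Thus
$$\Phi(0)\le\kappa\eta+C\varepsilon,\qquad\Phi(\tau)\ge-C\varepsilon .$$

Define $R=g-D-\kappa(\xi+\zeta\varphi-c)$. With the labels held fixed, (1) gives
$$\mathcal L\big(y_{j_1}-x-\kappa(x-c)\big)=R+O(\varepsilon),$$
$$\mathcal L\big(y_{j_1}-u_\beta^{\mathtt B}(y_{v_i})\big)=R+(1+\kappa)|g_{v_i}|+O(\varepsilon).$$

The sum in $\Phi$ is the minimum of the corresponding sums over all $K$-element subsets of $\mathcal B$. Keeping the labels $v_i$ after a switch can therefore only overestimate it. The one exception is that $K=1$ and $v_1$ herself switches, which contributes at most $C\varepsilon$ to the drift. Keeping the label $j_1$ costs at most $2\mathcal E$.

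If $\psi'(m_1-V_i)>0$, then $v_i$ is ranked after $j_1$. Her pull is at most $\zeta/p$ times her weight in absolute value, so these absolute values sum to at most $g/p$. With $\omega=K^{-1}\sum_{i\le K}\psi'(m_1-V_i)\in[0,1]$, inequality (A.5) yields
$$\mathcal L\Phi\le-(1-\omega)R+\frac{1+\kappa}{pK}\,g+2\mathcal E+C\sqrt\varepsilon .$$

In upper states, $\omega=1$. In all other states, $D\le C\varepsilon$, so $R\ge-\kappa-C\varepsilon$. In lower states, $\omega=0$ and $v_i$ has rank at most $k+i$ for $i\le K$. There $\varphi\le1-q^k+q^{k+K}$, so (4) gives $R\ge\kappa\delta-C\varepsilon$. Applying Dynkin's formula and dividing by $\kappa$, we obtain
$$\delta\langle\text{lower}\rangle\le\eta+\langle\text{middle}\rangle+\frac{1+\kappa}{pK\kappa}\langle g\rangle+C\sqrt\varepsilon.\tag{A.8}$$

*Step 4: upper states.* By (A.3), $\mathcal Lm_1\ge\delta/2-\mathcal E$ in upper states. In all regular states, $\mathcal Lm_1\ge-1-\mathcal E$. The increase of $m_1$ up to time $\tau$ is at most $2\eta+\theta+o(1)$. Therefore
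$$\tfrac\delta2\langle\text{upper}\rangle\le2\eta+\theta+\langle\text{middle}\rangle+\langle\text{lower}\rangle+C\varepsilon.\tag{A.9}$$

Combining (A.6)–(A.9) gives (5), because $n$ depends only on $p$ and $\delta$. ∎

### Proof of Theorem 1

*Choice of parameters.* Take $\mathcal H=\varnothing$, $\xi=0$, $\delta=c/4$, and $\eta=p-c$. Let $C_0$ be the constant in Proposition 1, and put
$$T=8C_0,\qquad T'=\log(8/h),\qquad M=3e^{T'}.$$
Make the following choices in order.

1. Choose $K\ge32C_0M$ with $q^K\le c/2$.
2. Choose $\kappa$ with $M\kappa\le\delta$ and $16C_0M\kappa\le q^K$, and put $\theta=M\kappa$.
3. Choose $\varepsilon\le\kappa c/100$ so that the last term of (5) is at most $T/8$.
4. Choose a rational $\rho\le\varepsilon/40$.

Then (4) holds, and (5) gives $\mathbb E\tau\le T/2$. Hence
$$\mathbb P[\tau<T]\ge1/2.\tag{A.10}$$
In every state, $\bar\xi$ and all $\xi_v$ lie in $[0,\varepsilon/10]$. So (R2) holds, and
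$$|\mathcal Lz_v-g_v+z_v|\le\varepsilon/5.\tag{A.11}$$
Agents of type $\nu$ are always ranked after all agents of types $\alpha$ and $\beta$, so their pulls are $o(1)$.

*Step 1: a closed set.* Let $\mathcal S$ be the set of states in which all agents of type $\beta$ play $\mathtt B$. In $\mathcal S$, (G1) gives $y_v\le1-\rho+o(1)$ for all $v$. This is below the threshold of type $\beta$, so $\mathcal S$ is closed and (R5) holds on it.

The set $\mathcal S$ can be reached from every state. If $x<4c$, activate all agents of type $\beta$. Throughout, $x<5c$ and $y_v\le5c/p+o(1)<3/4$, so they all choose $\mathtt B$.

If $x\ge4c$, first activate $\mathtt A$-players of type $\alpha$ with $y_v>2c$ until none remains. Throughout, $x\ge3c$. By (G2), only boundedly many agents of type $\alpha$ still play $\mathtt A$ at the end. Then $y_v\le1-\rho+o(1)$ whatever type $\beta$ does, and activating type $\beta$ leads to $\mathcal S$.

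The chain therefore enters $\mathcal S$ almost surely, and every invariant measure is supported on $\mathcal S$. The same argument applies on the complete graph.

*Step 2: the complete graph.* In $\mathcal S$, the imitators prefer $\mathtt B$ when $x>c$. They prefer $\mathtt A$ when $x<c$, except possibly on the event $F$ that $x<c$ and no agent of type $\alpha$ plays $\mathtt A$.

The set of states with no $\mathtt A$-player of type $\alpha$ is entered at rate at most one. From $F$, it is left at rate $\rho N$. Thus $\mu(F)\le1/(\rho N)$. On $\mathcal S$,
$$\mathcal L(x-c)^2\le-c|x-c|+3\cdot\mathbf 1_F+1/N .$$
The left side has mean zero under $\mu$, which proves (a).

*Step 3: the fall.* Return to $G(N,p)$, start anywhere in $\mathcal S$, and put $x_*=2c-\kappa c/4$. We show that $x\le x_*$ occurs within a bounded time with probability at least $2/3$.

As long as $x>x_*$, typical agents of type $\beta$ earn more than $x+3\kappa c/4$. Any $\mathtt A$-player with $z_v\le\kappa c/2$ is ranked after them, so her pull is $o(1)$. By (A.11) and Lemma 2(ii), with high probability no $z_v$ crosses $[\kappa c/3,\kappa c/2]$ upward while $v$ plays $\mathtt A$.

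An agent of type $\alpha$ who chooses $\mathtt A$ at a revision has $y_v\le2c$, and hence $z_v<\kappa c/4$. So an $\mathtt A$-player of type $\alpha$ with $z_v>\kappa c/2$ must have had $z_v(0)>\kappa c/3$ and must not yet have revised. There are at most $18/(p\kappa c)^2$ such agents. With probability at least $3/4$, all of them revise by the time $T_1=\log(72/(p\kappa c)^2)$.

From then on, as long as $x>x_*$, we have $\varphi=o(1)$ and $\mathcal Lx\le\varepsilon-x$. By Lemma 2(i), $x\le x_*$ occurs by time $T_1+\log(1/c)$.

*Step 4: the rise.* Start in $\mathcal S$ with $x\le x_*$, and freeze every agent while $z_v>\varepsilon/2$. By (G2), we may take $n_F=8/(p\varepsilon)^2$. Put $T_0=\log(4/\varepsilon)$ and $T_2=T_0+1+T+T'$. With high probability, the following three statements hold up to time $T_2$.

(i) *From time $T_0$ on, $|\mathcal A|\ge\sqrt N$.* Until time $\kappa c/16$, we have $x\le2c-\kappa c/8$. During this period, all but boundedly many agents of type $\alpha$ are unfrozen and prefer $\mathtt A$. By Lemma 2(i), the proportion of $\mathtt A$-players in this class reaches a positive constant. Afterwards it decays at most exponentially at rate one.

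(ii) *From time $T_0$ on, every agent outside $\mathcal A$ has $z_v\le\varepsilon$.* For agents of type $\nu$, and for agents who have played $\mathtt B$ throughout, (A.11) gives $z_v(t)\le e^{-t}+\varepsilon/5+o(1)$. Any other agent outside $\mathcal A$ plays $\mathtt B$ and was unfrozen at her last switch. Her pull has been nonpositive since then, so $z_v\le\varepsilon/2+\varepsilon/5+o(1)$.

(iii) *From time $T_0+1$ on, $x\ge c-\delta$.* Suppose that $x\le c-\delta/2$ at a time after $T_0$. Since $u_\alpha^{\mathtt B}\le u_\beta^{\mathtt B}$, statement (ii) shows that every $\mathtt B$-player earns at most
$$x-\kappa\delta/2+2\varepsilon\le x-\kappa\delta/4 .$$
Typical members of $\mathcal A$ earn more, so $\varphi=1-o(1)$ and $\mathcal Lx>1/2$. Lemma 2 gives the claim.

When (ii) and (iii) hold, a $\mathtt B$-player of type $\alpha$ earns less than typical members of $\mathcal B$, because
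$$u_\beta^{\mathtt B}(x)-u_\alpha^{\mathtt B}(x+\varepsilon)\ge\kappa x/2-2\varepsilon\ge\kappa c/4 .$$
Thus, after time $T_0+1$, regularity can fail only if $x>p$ or some $j\in\mathcal A$ has $z_j>\theta$. By (A.10), one of these events occurs within a further time $T$ with probability at least $1/2-o(1)$.

Consider the second event. The pull of $j$ is nonnegative while she plays $\mathtt A$. For the next $T'$ units of time, (A.11) therefore gives
$$z_j\ge e^{-T'}\theta-\varepsilon/5-o(1)>2\kappa ,$$
so she stays frozen and keeps playing $\mathtt A$. She earns more than $x+2\kappa$, whereas every $\mathtt B$-player earns at most $x+\kappa+2\varepsilon$. The agent of rank one thus plays $\mathtt A$, and $\varphi\ge p$. At the end of this period,
$$x\ge\zeta p(1-e^{-T'})-o(1)\ge p-h/2 .$$

In either case $x$ reaches $p-h/2$ by time $T_2$. By Lemma 2(iii), this has probability at least $e^{-n_FT_2}/3$ in the original chain.

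*Step 5: conclusion.* By Steps 3 and 4, there are $T_3,\pi_0>0$, independent of $N$, with the following property. From every state of $\mathcal S$, with probability at least $\pi_0$, the proportion $x$ visits $[0,h/2]$ and then $[p-h/2,1]$ before time $T_3$. Applying this to consecutive time windows, and using Step 1, proves (c) for any $\pi\le\pi_0/T_3$.

After either visit, $x$ moves by less than $h/2$ during the next $h/4$ units of time with probability at least $1/2$. For an invariant measure $\mu$, it follows that
$$(T_3+1)\,\mu(x\le h)=\mathbb E_\mu\int_0^{T_3+1}\mathbf 1_{\{x\le h\}}\,dt\ge\pi_0h/8 .$$
The same bound holds for $\{x\ge p-h\}$, which proves (b). ∎

### Proof of Theorem 2

Since $c$ is not a threshold, $\alpha\ne\beta$. At $c$, best responders of type $\alpha$ prefer $\mathtt A$, and those of type $\beta$ prefer $\mathtt B$. Choose $\delta_0>0$ so that $\mathcal J=[c-\delta_0,c+\delta_0]$ contains no threshold, and so that every value of $u_\alpha^{\mathtt A}$ or $u_\beta^{\mathtt B}$ on $\mathcal J$ exceeds every value of every other utility on $\mathcal J$.

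Until some $y_v$ leaves $\mathcal J$, no best responder switches, and $\bar\xi$ and all $\xi_v$ equal $\xi+o(1)$. Moreover, an agent who is neither an $\mathtt A$-player of type $\alpha$ nor a $\mathtt B$-player of type $\beta$ is ranked after all best responders of these two types. Her pull is therefore $o(1)$. By (G2), initially $x=c+o(1)$, and hence all $z_v=o(1)$.

*Part (a).* Fix a small $\varepsilon>0$. We claim that $z_v\ge\varepsilon$ implies $g_v\le o(1)$. Only an $\mathtt A$-player $v$ of type $\alpha$ needs checking. Since $a\le0$, she earns no more than the typical best responders of her type. Every $\mathtt B$-player ranked after her is also ranked after all of them, which proves the claim.

In the same way, $b\ge0$ shows that $z_v\le-\varepsilon$ implies $g_v\ge-o(1)$. By (2) and Lemma 2(ii), all $|z_v|$ stay below $2\varepsilon$.

If $x\ge c+3\varepsilon$, then all $y_v\ge c+\varepsilon$. Every best responder of type $\beta$ then outearns every $\mathtt A$-player, so $\mathcal Lx\le\xi-c+o(1)$. Similarly, $x\le c-3\varepsilon$ implies $\mathcal Lx\ge\xi+\zeta-c-o(1)$. Lemma 2(ii) gives $|x-c|\le4\varepsilon$, and hence $|y_v-c|\le6\varepsilon$.

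With high probability, these bounds hold until time $e^{\lambda N}$ or the first exit of some $y_v$ from $\mathcal J$. If $6\varepsilon<\min\{\eta,\delta_0\}$, they preclude that exit, and (a) follows.

*Part (b).* Exchanging the names of the strategies reduces the case $b<0$ to the case $a>0$, and (H3) to (H2). It also reverses the tie rule, which plays no role in Lemmas 3–6 or Proposition 1. So let $a>0$. A common increasing affine change of all utilities gives (3) with $\kappa=b/a-1$.

Let $k_*$ be the least integer with $1-q^{k_*}>\sigma$. Under (H1), $k_*=1$ and $q<\sigma$, and we take $K=1$. Under (H2), $1-q^k<\sigma$ for all $0\le k<k_*$, and we take $K$ large. In both cases there is $\delta>0$ such that
$$\xi+\zeta(1-q^k+q^{k+K})\le c-2\delta\quad(0\le k<k_*),\qquad\xi+\zeta(1-q^{k_*})\ge c+3\delta .$$

Put $T=\min\{1,\delta_0/2,h/(2k_*)\}$. For a small $\varepsilon\le\delta$, put $\theta=\varepsilon$ and $\eta=\varepsilon/(10(1+\kappa))$. Nobody is frozen. By Lemma 2(i), with high probability all $y_v$ remain in $\mathcal J$ on $[0,T]$. Agents not of type $\alpha$ then always have $g_v\le o(1)$, and hence $z_v\le o(1)$.

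Set $t_0=0$ and $\mathcal H_0=\varnothing$. Let $t_{k+1}$ be the first time from $t_k$ on at which an $\mathtt A$-player of type $\alpha$ outside $\mathcal H_k$ has $z_v>\varepsilon/2$. Add one such agent to form $\mathcal H_{k+1}$, and call her a *leader*. We stop after $k_*$ leaders. The probability that a leader revises between her selection and time $T$ is at most $k_*T\le h/2$. We exclude this event.

Let $k<k_*$. Before $t_{k+1}$, every agent of type $\alpha$ outside $\mathcal H_k$ has $z_v\le\varepsilon/2+o(1)$. For a $\mathtt B$-player, this holds because her pull has been nonpositive since her last switch, or since time zero. Condition (R5) holds under either hypothesis. So the state is regular for $\mathcal H=\mathcal H_k$ from time $t_k$ until the earliest of $t_{k+1}$, $T$, and the exit of $x$ from $[c-\eta,c+\eta]$.

With the present parameters, the right side of (5) is $O(\sqrt\varepsilon)$. Apply Proposition 1 at each $t_k$, together with Markov's inequality. Outside a further event of probability $O(\sqrt\varepsilon)+o(1)$, either $x$ has left $[c-\eta,c+\eta]$ by time $T/2$, or $t_{k_*}\le T/2$.

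In the second case, every leader has $z_v\ge\varepsilon/(2e)-o(1)>\varepsilon/6$ until time $T$. While $|x-c|\le\eta$, every $\mathtt B$-player earns at most
$$x+\kappa\eta+o(1)<x+\varepsilon/6 .$$
The first $k_*$ agents in the ranking then play $\mathtt A$, so $\varphi\ge1-q^{k_*}$ and $\mathcal Lx\ge\delta$. By Lemma 2, $x$ leaves $[c-\eta,c+\eta]$ within a further time $3\eta/\delta$, which is less than $T/2$ for small $\varepsilon$.

Since $T\le h$, taking $\varepsilon$ small enough proves (b). ∎
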